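# Sharp Regret Bounds for Contextual Bandits with Lipschitz Policies: A Phase Transition at Equal Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-stochastic contextual bandits with contexts in $[0,1]^d$, actions in $[0,1]^q$, and Lipschitz losses, where the learner competes with all Lipschitz policies. We show that the minimax regret has a phase transition at $d=q$. For $d\ne q$, it is $T^{(m+1)/(m+2)}$ up to polylogarithmic factors, where $m=\max\{d,q\}$, and a power of $\log T$ is unavoidable when $d>q$. For $d=q$, we prove matching upper and lower bounds of the form $T^{(d+1)/(d+2)}\exp(\Theta(\sqrt{\log T}))$. In particular, with scalar contexts and actions, the exponent of the regret is $2/3$, yet no algorithm attains $T^{2/3}\,\mathrm{polylog}(T)$.

## I. Introduction

In nonparametric contextual bandits, the learner repeatedly observes a context, picks an action from a continuum, and sees only the loss of that action. Cesa-Bianchi, Gaillard, Gentile, and Gerchinovitz [1] studied the version in which an oblivious adversary fixes the contexts and the Lipschitz losses, and the benchmark is the best Lipschitz policy. Running a copy of EXP3 [3] in each cell of a partition of the contexts, in the manner of [2], gives regret $\tilde O(T^{(d+q+1)/(d+q+2)})$. Here $T$ is the horizon, and $d$ and $q$ are the dimensions of the contexts and the actions. The non-contextual problem gives a lower bound of order $T^{(q+1)/(q+2)}$ [4]. The minimax rate was left open in [1].

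The exponent $(d+q+1)/(d+q+2)$ is optimal when the comparator need not be Lipschitz [5], [6], but these lower bounds do not carry over to our setting. The general results of [7] recover the upper bound of [1]. Chaining gives better rates under richer feedback, namely full or one-sided information [1] and two-point feedback [9]. Its use with bandit feedback is obstructed by the fact that bandit regret does not scale with the range of the losses [8].

We determine the minimax regret $R_T^*$, including the order of its subpolynomial factor when $d\ge q$. With $m=\max\{d,q\}$, we show that

$$
\frac{R_T^*}{T^{(m+1)/(m+2)}}=
\begin{cases}
\exp\big(\Theta(\sqrt{\log T})\big) & \text{if } d=q,\\
(\log T)^{\Theta(1)} & \text{if } d>q,\\
\text{between }\Omega(1)\text{ and }(\log T)^{O(1)} & \text{if } d<q.
\end{cases}
$$

The upper bounds (Theorem 4) come from a multiscale search that explores around the actions that have beaten a baseline. The search loses only a constant factor per scale. It needs $O(\log\log T)$ scales when $d\neq q$ and $O(\sqrt{\log T})$ scales when $d=q$.

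The lower bounds (Theorem 7) show that a constant factor per scale is also necessary. In our construction, each additional scale doubles the time for which the learner can be kept ignorant.

Several ingredients have precedents. Reinvesting in successful trials is the principle of "go with the winners" algorithms [12], and our cascade of weak learners follows online boosting [10], [11]. The lower bound hides one instance among many identically distributed ones, as in round elimination [13]. It measures information by the Hellinger distance, as in [14], and uses clipped Gaussian losses, as in [15].

## II. Problem Formulation

Fix integers $d,q\ge1$, and equip $[0,1]^d$ and $[0,1]^q$ with the sup norm. Before the game, an adversary fixes contexts $x_1,\dots,x_T\in[0,1]^d$ and $1$-Lipschitz losses $\ell_1,\dots,\ell_T:[0,1]^q\to[0,1]$. In round $t$, the learner sees $x_t$, plays $a_t\in[0,1]^q$, and observes $\ell_t(a_t)$.

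Let $\mathcal F$ be the set of $1$-Lipschitz maps from $[0,1]^d$ to $[0,1]^q$. The regret is

$$
R_T=\mathbb E\sum_{t=1}^T\ell_t(a_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell_t(f(x_t)),
$$

and $R_T^*$ is the infimum over learners of its supremum over sequences. Asymptotic notation refers to $T\to\infty$ with $d$ and $q$ fixed. We write $L=\lceil\log_2T\rceil+1$.

Both bounds use a sequence of scales. Given integers $\rho_1,\dots,\rho_D\ge2$, set

$$
n_0=1,\qquad n_k=\rho_1\cdots\rho_k,\qquad w_k=n_k/n_D .
$$

## III. Regret Analysis of a Multiscale Search

In this section, we assume that $1\le D\le L$ and that $\rho_k\le\rho_{k'}^2$ whenever $|k-k'|=1$. Define $B_0=2$ and, for $k\ge1$,

$$
B_k=\rho_k^d,\qquad K_k=3^{qk}n_k^q .
$$

Our bounds depend on the two quantities

$$
M=\max_{1\le k\le D}B_k^5K_kw_k^{-d},\qquad \xi=\frac1{192^DL^2}.
$$

Note that $M\ge w_0^{-d}$. We assume that $M\le T$.

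### A. A Tree of Local Decisions

Partition the contexts into cubes of side $w_k$, called the *level-$k$ cells*. The *level-$k$ grid* consists of the centers of the corresponding cubes in the action space.

A *level-$k$ node* is a level-$k$ cell together with a sequence $(b_D,\dots,b_k)$, where $b_j$ lies in the level-$j$ grid and $\|b_j-b_{j+1}\|\le w_{j+1}$. Its children are obtained by choosing a subcell and appending a grid point. Level-$0$ nodes are *leaves*, and the action of a leaf is $b_0$. A node of level $k\ge1$ has at most $K_k$ descendant leaves in each level-$0$ cell.

Order each grid arbitrarily, and order sequences lexicographically. A leaf is *to the left of* a node $v$ if its cell lies in the cell of $v$ and its sequence, truncated to the level of $v$, precedes the sequence of $v$.

For $f\in\mathcal F$ and a cell $c$, let $b_j$ be a level-$j$ grid point nearest to the value of $f$ at the center of the level-$j$ cell containing $c$, with ties broken by the order. Then

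$$
\|b_j-b_{j+1}\|\le \frac{w_j}{2}+\frac{w_{j+1}-w_j}{2}+\frac{w_{j+1}}{2}=w_{j+1},
$$

so this sequence defines a node, which we call the *$f$-node* of $c$. The $f$-leaves define a piecewise constant policy $\bar f$ with $\|\bar f(x)-f(x)\|\le w_0$ for all $x$.

### B. A Search Game

We first isolate the combinatorial part of the problem. There are at most $T$ *blocks*. Each block has a level-$0$ cell and an interval of rounds, and blocks of the same cell have disjoint intervals.

When a block $z$ starts, the searcher selects some leaves of its cell to *test*. When $z$ ends, the searcher learns a bit $Y(z,v,i)$ for each tested leaf $v$, where $i$ is the rank of $v$ from the left among the tested leaves. A bit equal to one is a *success*. The blocks and the table $Y$ are fixed in advance.

A block is *good* for $f$ if its $f$-leaf $v$ has $Y(z,v,i)=1$ for all $i$. The searcher wants to collect, on any leaves, a number of successes comparable to the number of good blocks.

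The searcher begins by guessing how the good blocks are spread. Call a sequence of integers $1\le A_0\le\dots\le A_D\le T$ *regular* if $A_k\le2B_kA_{k-1}$ for all $k\ge1$. Its *profile* is $(\alpha_0,\dots,\alpha_D)$, where $\alpha_k$ is the largest power of $B_k$ not exceeding $A_k$.

There are at most $6^DL^2$ profiles. Indeed, $\alpha_0$ and $\alpha_D$ take at most $L$ values each. For $0<k<D$, the value of $\alpha_{k+1}$ confines $A_k$ to an interval whose endpoints have ratio $2B_{k+1}^2\le B_k^5$, which leaves at most six values for $\alpha_k$.

---

**Algorithm 1: Multiscale Search**

**Initialize:** draw a profile uniformly at random. Set $Q_k=\xi^3B_k\alpha_k$ and, for $k\ge1$, set $\tau_k=\xi^5\alpha_{k-1}$ and $r_k=\tau_k/(Q_kK_k)$.

**At the start of each block:**

1. For each node $v$, let $S(v)$ be the number of successes seen under $v$, and $S^-(v)$ the number seen to the left of $v$.
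2. Give each level-$k$ node the rate
$$
r(v)=\mathbb I\{S^-(v)<Q_k\}\cdot
\begin{cases}\min\{1,S(v)/Q_0\}&\text{if }k=0,\\ r_k\,\mathbb I\{S(v)\ge\tau_k\}&\text{if }k\ge1.\end{cases}
$$
3. Test each leaf of the block's cell independently with probability $\min\{1,\ 1/K_D+\sum_v r(v)\}$, where the sum is over the leaf and its ancestors.

---

A node with enough successes thus scatters tests over its whole subtree. Only successes on its left can switch it off. This asymmetry ensures that the competition faced by a node is not provoked by the node itself.

**Lemma 1.** *In every block, the conditional expected number of tests is at most $2D+3$. If $A$ blocks are good for some $f\in\mathcal F$, then the expected number of successes is at least $\xi^5A-M/\xi$.*

The proof, given in Appendix A, splits the good blocks of a cell into an early half and a late half. One successful child in the early half activates the $f$-node, whose tests then reach most of the other children in the late half.

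### C. Improving on a Baseline

Consider now a fixed sequence of at most $T$ rounds, in each of which the learner is also shown a *baseline* action $y_t$. The *gain* of action $a$ in round $t$ is $\ell_t(y_t)-\ell_t(a)$. Set

$$
Z=30L,\qquad u=\sqrt{T/M},\qquad h=16Z^2Lu .
$$

Each round receives an independent, uniformly random *lane* in $\{1,\dots,Z\}$.

We implement a test of an action $a$, in a given lane and on a given set of rounds, by an importance-weighted exponential update with a floor (compare [3]). The test keeps a weight $W$, initially $1$. In a round of its lane, if $W<u+1$, it *probes* with probability $W/(u+1)$. A probe flips a fair coin:

- On heads, it plays $y_t$ and sets $X=\ell_t(y_t)$.
- On tails, it plays $a$ and sets $X=-\ell_t(a)$.

It then updates $W\leftarrow\max\{1,We^{X/W}\}$. When it does not probe, the test plays $y_t$. The test *succeeds* if $W\ge u+1$ at the end.

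**Lemma 2.** *A test on a set of $n$ rounds has expected gain at least $u\,\mathbb P(\text{success})-n/(Zu)$. If $a$ gains at least $h$ on some run of consecutive rounds of the set, then the test fails with probability at most $1/(2Z)$.*

*Proof.* Let $g_t$ be the gain of $a$, let $I_t$ indicate a probe, and put $X_t=0$ when $I_t=0$. Given the past, both $X_t$ and the gain of the test in round $t$ have mean

$$
\mathbb I\{W_t<u+1\}\,\frac{W_tg_t}{2Z(u+1)} .
$$

Since $e^x\le1+x+x^2$ on $[-1,1]$ and $W_t+1/W_t\ge2$, we have $W_{t+1}\le W_t+X_t+I_t/W_t$. Moreover, $\mathbb E[I_t/W_t]\le1/(Zu)$. The final weight is at least $1+u\,\mathbb I\{\text{success}\}$, so summing over $t$ proves the first claim.

For the second claim, remove from the run a prefix of minimal gain. What remains has gain at least $h$, and all its prefixes have non-negative gain. We have $\ln W_{t+1}-\ln W_t\ge X_t/W_t$ and $1\le W_t\le e(u+1)$. Summing over the run gives

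$$
2L\ge\ln\big(e(u+1)\big)\ge\frac{\mathbb E\sum_t\mathbb I\{W_t<u+1\}g_t}{2Z(u+1)}\ge\frac{h\,\mathbb P(\text{failure})}{4Zu}.\qquad\blacksquare
$$

**Lemma 3.** *There is a learner that does not need to know the length of the sequence and whose expected gain is at least $\xi^8G_f-4\sqrt{MT}/\xi$ for every $f\in\mathcal F$, where $G_f$ is the total gain of $\bar f$.*

*Proof.* Draw $j$ uniformly from $\{0,\dots,L-1\}$, and cut the visits to each level-$0$ cell into blocks of $2^j$ consecutive visits. An incomplete block ends with the sequence. Run Algorithm 1, carrying out the $i$-th test of a block in lane $i$. Tests with $i>Z$ are not carried out and are reported as successes. In unused lanes, play the baseline.

Draw in advance the lanes and the coins of every possible test. Together with $j$, they determine a table $Y$, independent of the searcher's randomness, to which Lemma 1 applies.

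The number of tests in a block is a sum of conditionally independent bits with mean at most $5L$. By the Chernoff bound, it is at least $i\ge Z$ with probability at most $2^{-i}$. Hence the expected number of fictitious successes is at most $T2^{-Z}\le1$. The tests of a block are selected independently of its lanes and coins. Lemmas 1 and 2 therefore bound the expected gain from below by

$$
u\big(\xi^5\,\mathbb E A-M/\xi-1\big)-T/u. \tag{1}
$$

It remains to bound $\mathbb EA$. Cut the visits to each cell into runs, closing a run as soon as $\bar f$ has gained $2h$ on it. Each closed run, and each remainder, gains at most $3h$. There are thus at least $G_f^+/(3h)-M$ closed runs, where $G_f^+=\max\{G_f,0\}$.

A run whose length lies in $(2^{j-1},2^j]$ meets at most two blocks, and gains at least $h$ within one of them. A block meets at most three such runs. By Lemma 2 and a union bound over the lanes, a block containing a run of gain at least $h$ is good with probability at least $1/2$. Hence

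$$
\mathbb EA\ge\frac1{6L}\Big(\frac{G_f^+}{3h}-M\Big).
$$

We conclude by substituting in (1) and using $18Lh/u\le\xi^{-3}$. $\blacksquare$

### D. The Regret Bound

**Theorem 4.** *There is a learner with*

$$
R_T\le T^{\frac{m+1}{m+2}}\cdot
\begin{cases}\exp\big(O(\sqrt{\log T})\big)&\text{if }d=q,\\ (\log T)^{O(1)}&\text{if }d\ne q.\end{cases}
$$

*Proof.* Let $\gamma=\xi^8$, $\beta=4\sqrt{MT}/\xi$, and $J=\lceil4\ln T/\gamma\rceil$. For $0\le j\le J$, set

$$
p_j=\frac{(1+\gamma/2)^j}{\sum_{i=1}^J(1+\gamma/2)^i},
$$

so that $p_0\le1/T$.

Take $J$ copies of the learner of Lemma 3, with independent random seeds. In round $t$, let $y_t^0$ be a fixed action. For $j\ge1$, let $y_t^j$ be the action that copy $j$ would play if it received this round with baseline $y_t^{j-1}$. Draw $j_t$ from $(p_1,\dots,p_J)$, play $y_t^{j_t}$, and give the round to copy $j_t$ only.

Fix $f\in\mathcal F$ and define $\Delta_j=\mathbb E\sum_t\big(\ell_t(y_t^j)-\ell_t(\bar f(x_t))\big)$. Conditionally on $(j_t)_{t\le T}$ and the seeds of the earlier copies, copy $j$ faces a fixed sequence, so Lemma 3 applies. Since $j_t$ is independent of $(y_t^0,\dots,y_t^J)$, taking expectations gives

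$$
p_j(\Delta_{j-1}-\Delta_j)\ge\gamma p_j\Delta_{j-1}-\beta .
$$

Equivalently, $p_j\Delta_j\le(1-\gamma)(1+\gamma/2)\,p_{j-1}\Delta_{j-1}+\beta$. As $p_0\Delta_0\le1$, induction yields $p_j\Delta_j\le2\beta/\gamma$. The regret against $\bar f$ is $\sum_{j\ge1}p_j\Delta_j$, and therefore

$$
R_T\le w_0T+2J\beta/\gamma\le w_0T+\xi^{-18}\sqrt{MT}. \tag{2}
$$

We now choose the scales. Let $s=\lceil\log_2T/(m+2)\rceil$ and $\rho_k=2^{g_k}$, where the positive integers $g_k$ sum to $s$. With $s_k=g_1+\dots+g_k$, we have $w_0=2^{-s}$ and

$$
M\le3^{qD}\,2^{ms}\max_k2^{\,5dg_k-(m-q)s_k-(m-d)(s-s_k)}. \tag{3}
$$

If $d=q$, take $D=\lfloor\sqrt s\rfloor$ parts that differ by at most one. Then $M/2^{ms}$ and $1/\xi$ are both at most $2^{O(\sqrt s)}$.

If $d\ne q$, list $5d$ copies of each of $1,2,\dots,2^j$, followed by the same list reversed, with $j$ as large as possible subject to a sum of at most $s$. The remainder is a sum of fewer than $20d$ copies of $2^j$ and at most one copy of each smaller power of two. Insert these next to equal entries. Then $D=O(\log s)$ and $\min\{s_k,s-s_k\}\ge5d(g_k-1)$, so the maximum in (3) is at most $2^{5d}$. Hence $M/2^{ms}$ and $1/\xi$ are at most polylogarithmic in $T$.

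In both cases the assumptions of this section hold for large $T$, and (2) gives the result. $\blacksquare$

## IV. Lower Bounds

It suffices to exhibit a random sequence, drawn before the game, on which every learner has large expected regret. We first describe a game with finitely many contexts and arms, and then embed it in our setting. Throughout, we assume that

$$
n_k^q\ge2^{12k}\,n_{k-1}^d\qquad\text{for }1\le k\le D, \tag{4}
$$

and we set $\varepsilon=1/(4Dn_D)$ and $\nu=1/(4\varepsilon^2)$.

### A. A Recursive Game

The *level-$k$ game* has $2^k$ epochs. Its contexts are the sequences $(c_k,\dots,c_1)$ with $c_j\in\{0,\dots,\rho_j-1\}^d$. Its arms are the sequences $(b_k,\dots,b_1)$ with $b_j\in\{0,\dots,\rho_j-1\}^q$. Each epoch presents each context $\nu$ times, in lexicographic order, so the game lasts $T_k=2^kn_k^d\nu$ rounds.

Every triple of an epoch, a context, and an arm carries a sign $\sigma\in\{-1,1\}$. In each round, the learner either skips or *pulls* an arm with a strength $\psi\in[-\varepsilon,\varepsilon]$. A pull reveals $\sigma\psi+\omega_t$, where the $\omega_t$ are independent standard Gaussians. It earns the *score* $\sigma\varphi(\psi)/\varphi(\varepsilon)\in[-1,1]$, where $\varphi$ is a fixed odd increasing function. We denote by $N$ the number of pulls, and by $\mathcal H$ the final history, including the learner's random seed.

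The signs are generated from a *secret*. A level-$0$ secret is a uniformly random sign, which is the only sign of the level-$0$ game. A level-$k$ secret is $\theta=(b,(\theta_c)_c)$. Here $b$ is a uniformly random value of $b_k$, the index $c$ ranges over the values of $c_k$, and the $\theta_c$ are independent level-$(k-1)$ secrets.

Fixing a half of the epochs, a value of $c_k$, and a value of $b_k$ defines a *subgame* of level $k-1$. Given $\theta$, the signs of the subgames are generated independently as follows:

- If $b_k=b$, the subgame uses the secret $\theta_{c_k}$.
- If $b_k\ne b$, it uses a fresh secret of its own.

By induction, $\theta$ designates for each context an arm whose sign is the same in all epochs. In the first half, however, all values of $b_k$ look alike, and the learner cannot tell where to look. We will show that it enters the second half knowing almost nothing about a typical $\theta_c$, and so has to start again.

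### B. The Score of the Learner

Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance. Let $I_H(\theta;\mathcal H)$ be this distance between the joint law of $(\theta,\mathcal H)$ and the product of its marginals. The next lemma is proved in Appendix B.

**Lemma 5.** *Every learner in the level-$k$ game satisfies $I_H(\theta;\mathcal H)\le\kappa_k\,\mathbb EN$, where $\kappa_k=160^k\varepsilon^2/n_k^q$.*

We will often use the following reduction. If a subgame is independent of the rest of the game, then any learner induces a learner for that subgame. The induced learner includes the rest of the game in its seed and skips the rounds spent elsewhere.

**Lemma 6.** *Every learner in the level-$D$ game has expected total score at most $\frac34\mathbb EN$.*

*Proof.* Let $\zeta_k=\kappa_{k-1}T_{k-1}/\rho_k^q$. By (4), we have $\zeta_k\le320^{k-1}2^{-12k}/4$. Define $\gamma_0=1/2$ and $\gamma_k=\gamma_{k-1}+7\sqrt{\zeta_k}$. Summing the geometric series gives $\gamma_k\le3/4$. We show by induction that the expected score at level $k$ is at most $\gamma_k\mathbb EN$.

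At level $0$, let $\mu_t$ be the posterior mean of the sign after $t$ rounds. The chain rule gives $I(\sigma;\mathcal H)\le\varepsilon^2\mathbb EN/2$, so Pinsker's inequality gives $\mathbb E\mu_t^2\le\varepsilon^2\mathbb EN$. By the Cauchy–Schwarz inequality, the expected score is at most

$$
\sum_{t=1}^{\nu}\mathbb E\big[|\mu_{t-1}|\,\mathbb I\{\text{pull at }t\}\big]\le\sqrt{\mathbb EN\cdot\nu\varepsilon^2\,\mathbb EN}=\tfrac12\mathbb EN .
$$

At level $k$, the induction hypothesis applies to each subgame of the first half, since these are mutually independent. Conditionally on $b$, it also applies to each subgame of the second half with $b_k\ne b$.

It remains to treat the second-half subgame $(c,b)$ for each $c$. Let $N_2$ be the number of pulls in it, and let $X$ be its score minus $\gamma_{k-1}N_2$. Then $|X|\le2N_2\le2T_{k-1}$. Let $N_1$ be the number of first-half pulls in rounds with $c_k=c$, and let $\mathcal H_1$ be the history of the first half.

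Let $P$ be the true law of $X$, and let $P'$ be its law when this one subgame uses a fresh secret. By the induction hypothesis, $\mathbb E_{P'}X\le0$. The two laws are obtained by applying the same kernel to the joint law of $\theta_c$ and $(b,\mathcal H_1,(\theta_{c'})_{c'\ne c})$, and to the product of their marginals.

Since $b$ is independent of $\mathcal H_1$, the first-half subgame $(c,b)$ receives $\mathbb EN_1/\rho_k^q$ pulls in expectation. Lemma 5, applied to that subgame, and data processing give

$$
T_{k-1}H^2(P,P')\le\zeta_k\,\mathbb EN_1 .
$$

For densities $p$ and $p'$, we have $p-p'=2\sqrt p(\sqrt p-\sqrt{p'})-(\sqrt p-\sqrt{p'})^2$. Therefore

$$
\begin{aligned}
\mathbb E_PX&\le2\sqrt{2H^2(P,P')\,\mathbb E_PX^2}+4T_{k-1}H^2(P,P')\\
&\le4\sqrt{2\zeta_k\,\mathbb EN_1\,\mathbb EN_2}+4\zeta_k\,\mathbb EN_1\\
&\le7\sqrt{\zeta_k}\,(\mathbb EN_1+\mathbb EN_2).
\end{aligned}
$$

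Summing over $c$ completes the induction. $\blacksquare$

### C. Matching Lower Bounds

**Theorem 7.** *The minimax regret satisfies*

$$
R_T^*\ge T^{\frac{m+1}{m+2}}\cdot
\begin{cases}\exp\big(\Omega(\sqrt{\log T})\big)&\text{if }d=q,\\ (\log T)^{\Omega(1)}&\text{if }d>q,\\ \Omega(1)&\text{if }d<q.\end{cases}
$$

*Proof.* We embed the level-$D$ game. Place the context $(c_D,\dots,c_1)$ at the point $\sum_k(k/D)\,w_{k-1}c_k$. Identify the arm $(b_D,\dots,b_1)$ with the cube of side $w_0/D=4\varepsilon$ whose lowest corner is $\frac1D\sum_kw_{k-1}b_k$.

In each such cube, let $a^{\pm}$ be the center shifted by $\pm\varepsilon$ along the first axis, and define

$$
\psi(a)=(\varepsilon-\|a-a^+\|)^+-(\varepsilon-\|a-a^-\|)^+ .
$$

Put $\psi=0$ outside the cubes. The loss is

$$
\ell_t(a)=\operatorname{clip}_{[0,1]}\big(\tfrac12-\sigma\psi(a)-\omega_t\big),
$$

where $\sigma$ is the current sign of the cube containing $a$. This loss is $1$-Lipschitz, and its value is a function of the outcome of a pull with strength $\psi(a)$.

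The mean of the loss is $\frac12-\sigma\varphi(\psi(a))$, where $\varphi(v)=\frac12-\mathbb E\operatorname{clip}_{[0,1]}(\frac12-v-\omega_t)$ is odd and increasing. For $|v|\le1/2$, we have $\varphi'(v)=\mathbb P(|v+\omega_t|\le1/2)\ge1/3$. Hence $\varphi(\varepsilon)\ge\varepsilon/3$.

Consider the policy that plays, at each context, the point $a^{\sigma}$ of the designated arm. Suppose that $k$ is the largest index at which two contexts differ. Their distance is at least

$$
\frac kD w_{k-1}-\frac{k-1}D\sum_{j<k}(\rho_j-1)w_{j-1}\ge\frac{w_{k-1}}D .
$$

Their designated arms share $b_D,\dots,b_k$, and so lie in a common cube of side $w_{k-1}/D$. The policy is thus $1$-Lipschitz on the contexts. Extending each coordinate by McShane's formula and clipping gives a member of $\mathcal F$.

This policy scores $1$ in every round. Since $T_D=2^{D+2}D^2n_D^{d+2}$, Lemma 6 shows that the expected regret is at least

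$$
\frac{\varphi(\varepsilon)T_D}4\ge\frac{T_D}{48Dn_D}\ge\frac{2^{D/(d+2)}}{48D}\,T_D^{\frac{d+1}{d+2}}. \tag{5}
$$

We now choose the scales.

- If $d=q$, then (4) holds with $\rho_k=2^{12k}$, and $\log T_D=O(D^2)$.
- If $d>q$, then (4) holds with $n_k=2^{(d+12)^k}$ for $k\ge1$, and $\log T_D=O((d+12)^D)$.

Take the largest $D$ with $T_D\le T$. Then $D=\Omega(\sqrt{\log T})$ in the first case and $D=\Omega(\log\log T)$ in the second. Next, increase $\rho_D$ as far as $T_D\le T$ allows. This preserves (4) and ensures that $T_D\ge T/2^{d+2}$. Pad the sequence with constant losses and apply (5).

The case $d<q$ follows from the standard argument [3], [4], which we include to check that the realized losses can be Lipschitz. Keep the context constant, and partition the actions into $n^q$ equal cubes with $n=\lceil T^{1/(q+2)}\rceil\ge2$. In the loss above, replace $\sigma\psi(a)$ with $(\delta-\|a-a^*\|)^+$, where $\delta=1/(2n)$ and $a^*$ is the center of a uniformly random cube. By Pinsker's inequality against the losses without a bump, the expected number of plays in that cube is at most

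$$
\frac{T}{n^q}+\frac{T\delta}2\sqrt{T/n^q}\le\frac{3T}4 .
$$

The regret is therefore at least $T\delta/12$. $\blacksquare$

## V. Conclusion

We determined the minimax regret against Lipschitz policies up to polylogarithmic factors when $d\ne q$. When $d=q$, we showed that it carries an additional factor of $\exp(\Theta(\sqrt{\log T}))$. Both bounds trace this factor to the number of scales at which the adversary can make the learner start again.

Some questions remain. We have not identified the constant in front of $\sqrt{\log T}$, nor the power of the logarithm when $d>q$, and we do not know whether any logarithmic factor is needed when $d<q$. Our hard sequences for $d\ge q$ also change over time, so the sharp order for i.i.d. data is a separate problem.

## Appendix A. Proof of Lemma 1

Consider the nodes of a level-$k$ cell that have positive rate. All but the rightmost have fewer than $Q_k$ successes in total. For $k=0$, their rates thus sum to at most $2$. For $k\ge1$, there are at most $Q_k/\tau_k+1$ such nodes, and each contributes at most $\tau_k/Q_k\le1$ expected tests. The term $1/K_D$ contributes at most one more test. This proves the first statement.

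For the second statement, we may assume that $A\ge\xi^{-6}M$.

**Marked blocks.** Let $A(c)$ be the number of good blocks in a cell $c$. If $c$ has level $k$, its subcells $c'$ with $A(c')<A(c)/(2B_k)$ hold at most half of these blocks. By induction on the level, there are at least $2^{-D}A$ good blocks for which the counts of the $D+1$ enclosing cells form a regular sequence. At least $16^D\xi A$ of them share a profile, and we call these blocks *marked*.

The algorithm draws this profile with probability at least $2\xi$. We condition on that event. A level-$k$ cell containing a marked block then satisfies

$$
\alpha_k\le A(c)<B_k\alpha_k,\qquad A(c)\ge2^{-D}w_k^dA .
$$

Also, $\alpha_k\le2B_kB_{k-1}\alpha_{k-1}\le2B_k^3\alpha_{k-1}$, so $r_k\ge\xi^2/(2B_k^4K_k)$. By the definition of $M$, cells containing a marked block therefore satisfy

$$
A(c)\ge\xi^{-5}\ \text{ at level }0,\qquad r_kA(c)\ge\xi^{-3}\ \text{ at level }k-1. \tag{6}
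$$

**The inductive claim.** Implement step 3 with independent uniform variables $U(z,v)$, testing leaf $v$ in block $z$ when $U(z,v)$ is at most its test probability.

An *environment* of a node $v$ specifies two things for each block in the cell of $v$:

- the *inherited rate*, which is $1/K_D$ plus the rates of the proper ancestors of $v$;
- the numbers of tests and successes to the left of $v$.

The environment and the variables $U$ of the leaves under $v$ determine everything that happens under $v$. We can thus run $v$ by itself in any fixed environment. Set $e_k=16^{-k}\xi^3$, and note that $e_k\ge\xi^4$.

*Claim.* Let $v$ be the $f$-node of a level-$k$ cell $c$. Let $\mathcal W$ be a set of $n\ge1$ marked blocks in $c$ that end by round $t$, with $n\ge16^k\xi A(c)$. Run $v$ in a fixed environment in which the inherited rate is at least $r$ on $\mathcal W$, and $S^-(v)\le e_kn$ after round $t$. Fix all the variables $U$ except those of the $f$-leaves in the blocks of $\mathcal W$. Then

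$$
\mathbb P\big(S(v)\ge e_kn\text{ after round }t\big)\ge(1-5^k\xi)\Big(1-\exp\Big(-\frac{rn}{4L\,8^k}\Big)\Big).
$$

In this situation $S^-(v)\le\xi^3A(c)<Q_k$, so $v$ is not switched off by round $t$.

**Level $0$.** By (6), we can split $\mathcal W$ into consecutive groups numbered $0,\dots,L$, each with at least $n/(4L)$ blocks. Group $0$ yields a success with probability at least $1-e^{-rn/(4L)}$.

Suppose that $2^{i-1}\le S(v)<Q_0$ when group $i\ge1$ starts. Every block $z$ of that group with $U(z,v)\le2^{i-1}/Q_0$ then yields a success. The number of such blocks is binomial with mean

$$
\mu\ge\frac{\xi\alpha_0}{4L}\cdot\frac{2^{i-1}}{2\xi^3\alpha_0}\ge2^{i-1}\,\frac{4L}{\xi}.
$$

By Chebyshev's inequality, this number is below $2^i$ with probability at most $4/\mu\le\xi/L$. Given a success in group $0$, we thus end with $S(v)\ge\min\{2^L,Q_0\}=Q_0\ge e_0n$ with probability at least $1-\xi$.

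**Level $k\ge1$.** Let $t_1$ be the first round by which at least half of the blocks of $\mathcal W$ have started, and let $t_2=t$. Let $\mathcal W_1$ consist of the blocks of $\mathcal W$ that end before $t_1$, and $\mathcal W_2$ of those that start after $t_1$.

Each level-$0$ cell has at most one block containing $t_1$. By (6), at most $\xi^5A(c)\le\xi^4n$ level-$0$ cells in $c$ contain marked blocks. Hence $|\mathcal W_1|,|\mathcal W_2|\ge3n/8$.

Suppose for the moment that $r(v)$ is replaced by a fixed function of time. In each subcell $c'$, proceeding from left to right, the evolution of the children preceding the $f$-child is then determined by the fixed data. The $f$-children therefore run independently in fixed environments. For each $j\in\{1,2\}$, one of the following holds.

(a) The children preceding the $f$-children have at least $e_kn$ successes in total after round $t_j$.

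(b) The $f$-children that satisfy the hypotheses of the claim, with the blocks of $\mathcal W_j$ in their cells and deadline $t_j$, account for at least $n/8$ blocks of $\mathcal W_j$. We call these children *eligible*.

Indeed, if (a) fails, then the left counts of the $f$-children sum to at most $2e_kn$. Children whose left count is too large thus account for at most $2e_kn/e_{k-1}=n/8$ blocks. Children with too few blocks account for at most $16^{k-1}\xi A(c)\le n/16$ blocks. This leaves at least $3n/16$ blocks.

*The early half.* We bound the probability that $S(v)\ge\tau_k$ after round $t_1$. Since $r(v)=0$ until this threshold is reached, we may replace $r(v)$ by zero. In case (a), the threshold is reached, as $e_kn\ge\xi^5\alpha_{k-1}=\tau_k$. In case (b), the same estimate shows that it suffices for one eligible child to meet the conclusion of the claim.

Put $\eta=5^{k-1}\xi$. For $x_i\in[0,1]$, induction on the number of factors gives

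$$
\prod_i\big(\eta+(1-\eta)x_i\big)\le\eta+(1-\eta)\prod_ix_i .
$$

By independence and the induction hypothesis, the threshold is reached with probability at least

$$
(1-\eta)\Big(1-\exp\Big(-\frac{r\,n/8}{4L\,8^{k-1}}\Big)\Big). \tag{7}
$$

*The late half.* Whether and when the threshold is reached by round $t_1$ does not depend on the variables of $\mathcal W_2$. Condition on all the other variables, and suppose that it is reached. Then $r(v)$ is a fixed function of time, and it equals $r_k$ on $\mathcal W_2$. In case (a), we are done.

In case (b), apply the induction hypothesis with inherited rate $r_k$. By (6), each eligible child fails with probability at most $\eta+e^{-1/\xi}\le2\eta$. By Markov's inequality, with probability at least $1-4\eta$, the eligible children that do not fail account for at least $n/16$ blocks. They then supply at least $e_{k-1}n/16=e_kn$ successes. Multiplying (7) by $1-4\eta$ proves the claim.

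**The root.** Apply the claim at level $D$ to all the marked blocks, with $r=1/K_D$ and $S^-=0$. With probability at least $1/2$, there are at least $e_D16^D\xi A=\xi^4A$ successes. Accounting for the draw of the profile, the expected number of successes is at least $\xi^5A$. $\blacksquare$

## Appendix B. Proof of Lemma 5

At level $0$, we have $I_H(\theta;\mathcal H)\le I(\theta;\mathcal H)\le\varepsilon^2\mathbb EN/2$.

For the induction step, we use a subadditivity property. Suppose that the $\theta_c$ are independent, and also conditionally independent given $\mathcal H$. The affinity $\int\sqrt{dP\,dQ}$ between their posterior and their prior is then the product of the individual affinities. Since $1-\prod_cx_c\le\sum_c(1-x_c)$ for $x_c\in[0,1]$,

$$
I_H\big((\theta_c)_c;\mathcal H\big)\le\sum_cI_H(\theta_c;\mathcal H). \tag{8}
$$

This applies to the secrets of independent subgames, because the likelihood of a history factorizes over the subgames.

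Consider three laws of $(\theta,\mathcal H)$ at level $k$:

- $P$ is the true law.
- Under $P'$, every subgame of the first half uses a fresh secret, while the second half uses $\theta$ as usual.
- Under $Q$, every subgame uses a fresh secret, so $\mathcal H$ is independent of $\theta$.

Let $N^{(1)}$ and $N^{(2)}$ count the pulls in the two halves, and let $\mathcal H_1$ be the history of the first half.

The laws $P$ and $P'$ generate the second half from $(\theta,\mathcal H_1)$ by the same kernel. Under both, $\mathcal H_1$ is independent of $b$ and has the same law as under $Q$. Hence $H^2(P,P')$ is the average over $b$ of $I_H((\theta_c)_c;\mathcal H_1)$ under $P$. By (8) and the induction hypothesis,

$$
H^2(P,P')\le\kappa_{k-1}\,\mathbb E_QN^{(1)}/\rho_k^q .
$$

Under $P'$, all subgames are independent given $b$, and $\mathcal H$ has the same law as under $Q$. The same argument gives $H^2(P',Q)\le\kappa_{k-1}\mathbb E_QN^{(2)}/\rho_k^q$. By the triangle inequality, every learner satisfies

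$$
H^2(P,Q)\le2\kappa_{k-1}\,\mathbb E_QN/\rho_k^q. \tag{9}
$$

It remains to replace $\mathbb E_Q$ by $\mathbb E_P$. Let $\lambda_t$ be the likelihood ratio of $P$ to $Q$ on the history of the first $t$ rounds. Modify the learner so that it skips all remaining rounds once $\lambda_t<1/4$, and let $E$ be the event that this threshold is crossed.

Under $Q$, the modified learner makes at most $4\mathbb E_PN$ pulls in expectation. Writing $\delta$ for its value of $H^2(P,Q)$, we get from (9) that

$$
\delta\le8\kappa_{k-1}\,\mathbb E_PN/\rho_k^q .
$$

On $E$, the final likelihood ratio $\lambda$ of the modified learner is below $1/4$. Thus $P(E)\le Q(E)/4$, and data processing gives $\delta\ge\frac12\mathbb E_Q(1-\sqrt\lambda)^2\ge Q(E)/8$. The contribution of $E$ to the affinity is therefore at most $\sqrt{P(E)Q(E)}\le4\delta$. The two learners coincide outside $E$, so the original learner has $H^2(P,Q)\le5\delta$.

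Finally, $Q$ is the product of the law of $\theta$ and a law of $\mathcal H$. By data processing, its Hellinger distance from the product of the marginals of $P$ is at most $H(P,Q)$. The triangle inequality now gives

$$
I_H(\theta;\mathcal H)\le4H^2(P,Q)\le20\delta\le160\,\kappa_{k-1}\,\mathbb E_PN/\rho_k^q=\kappa_k\,\mathbb E_PN.\qquad\blacksquare
$$
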